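# A projection proof of the bound on the t-statistic after covariate adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsao, Perry and Cinelli (2024) found the largest t-statistic that can be produced by adding covariates with bounded partial $R^2$ to a regression. We give a short, self-contained proof of their theorem. The adjusted t-statistic is a multiple of the projection of one vector on another, and the two partial $R^2$ values control a length and an angle. One application of the Cauchy–Schwarz inequality then gives the sharp bound. The proof uses neither omitted variable bias formulas nor derivatives, and it is the same for one covariate as for many. We also recover all of their robustness values for insignificance.

## 1. Introduction

Whether a regression coefficient is declared significant often depends on which controls accompany it (Lenz and Sahn, 2021). A reader of an insignificant result may therefore want to know how far further controls could move it. Tsao, Perry and Cinelli (2024), henceforth TPC, settled this question for ordinary least squares (OLS). Their main theorem gives the largest t-statistic compatible with bounds on how much the new covariates explain of the outcome and of the treatment. Inverting it gives the least strength that covariates need in order to reach significance.

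Their proof, the only one we know of, starts from the formulas of Cinelli and Hazlett (2020) for the change in the estimate and the change in its standard error. It combines these formulas, treats the two signs of the estimate, and maximizes using two first derivatives and a second derivative. A further argument reduces several covariates to one. Hosman, Hansen and Holland (2010) and Cinelli and Hazlett (2025) likewise pass through separate bias and standard error formulas to obtain worst-case confidence limits. Is this separation needed when only the t-statistic is of interest?

In this paper, we show that it is not. We bound the t-statistic directly, for any number of covariates, from the orthogonality of residuals and regressors. We then deduce the robustness values and revisit an empirical example.

The theorems are due to TPC, and our contribution is the proof, whose tools are classical. We use the partialling-out of Frisch and Waugh (1933) and Lovell (1963), and the view of a t-statistic as a projection that underlies Scheffé (1953). Chernozhukov et al. (2022) bound omitted variable bias by applying Cauchy–Schwarz to the difference between the long and short regression functions, and we apply it to the sample version of that difference. Knaeble and Dutter (2015) treat the related problem of sign reversals geometrically.

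## 2. Preliminaries

### 2.1 Problem setup

Fix an outcome $Y\in\mathbb R^n$, a treatment $D\in\mathbb R^n$, and an $n\times p$ matrix $\mathbf X$ of controls that includes a constant. Assume that $(\mathbf X,D,Y)$ has full column rank. Put $df=n-p-1$ and fix an integer $m$ with $1\le m\le df-1$. For an $n\times m$ matrix $\mathbf Z$ of further covariates, we compare the OLS fits

$$Y=\hat\lambda_rD+\mathbf X\hat\beta_r+\hat\epsilon_r,\tag{1}$$

$$Y=\hat\lambda D+\mathbf X\hat\beta+\mathbf Z\hat\gamma+\hat\epsilon.\tag{2}$$

Call $\mathbf Z$ *admissible* if $(\mathbf X,D,\mathbf Z)$ has full column rank and $\hat\epsilon\ne0$, so that (2) has unique coefficients and positive standard errors. Let $t_r$ and $t$ be the classical t-statistics in (1) and (2) for the hypothesis that the coefficient of $D$ is $\lambda_0$. Write

$$f:=|t_r|/\sqrt{df}.$$

Let $A^{\perp B}$ denote the residual of $A$ after regression on $B$. The partial $R^2$ values $R^2_{Y\sim\mathbf Z|D\mathbf X}$ and $R^2_{D\sim\mathbf Z|\mathbf X}$ are, respectively,

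$$R_Y^2:=1-\frac{\|\hat\epsilon\|^2}{\|\hat\epsilon_r\|^2},\qquad R_D^2:=1-\frac{\|D^{\perp\mathbf X\mathbf Z}\|^2}{\|D^{\perp\mathbf X}\|^2}.$$

### 2.2 Projection formulas

Let $d$ and $u$ be the unit vectors in the directions of $D^{\perp\mathbf X}$ and $D^{\perp\mathbf X\mathbf Z}$. Then

$$\frac{t_r}{\sqrt{df}}=\frac{\langle Y-\lambda_0D,\,d\rangle}{\|\hat\epsilon_r\|},\qquad \frac{t}{\sqrt{df-m}}=\frac{\langle Y-\lambda_0D,\,u\rangle}{\|\hat\epsilon\|}.\tag{3}$$

To check this textbook fact, let $v=D^{\perp\mathbf X\mathbf Z}$. It is orthogonal to $\mathbf X$, $\mathbf Z$ and $\hat\epsilon$, and $\langle D,v\rangle=\|v\|^2$. The inner product of (2) with $v$ therefore gives $\hat\lambda=\langle Y,v\rangle/\|v\|^2$. The classical standard error of this linear estimator is $\|\hat\epsilon\|/(\|v\|\sqrt{df-m})$, which yields the second formula. The first is the case without $\mathbf Z$.

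Replacing $Y$ by $\pm(Y-\lambda_0D)/\|\hat\epsilon_r\|$ and $\lambda_0$ by $0$ preserves $|t_r|$, $|t|$ and both partial $R^2$ values. Choosing the sign that makes $t_r\ge0$, we assume from now on that

$$\lambda_0=0,\qquad\|\hat\epsilon_r\|=1,\qquad Y^{\perp\mathbf X}=f\,d+\hat\epsilon_r.\tag{4}$$

## 3. Results

We first state the main theorem and then invert it. Both proofs are in the appendix.

### 3.1 On the largest t-statistic after adjustment

**Definition 1** (Maximum adjusted t-statistic). For $0\le a<1$ and $0\le b\le1$, let

$$t^{\max}_{a,b}:=\sup\{\,|t|:\ \mathbf Z\text{ admissible},\ R_Y^2\le a,\ R_D^2\le b\,\}.$$

The bounds $a$ and $b$ are called $R_Y^{\max}$ and $R_D^{\max}$ by TPC.

**Theorem 1** (Closed form for $t^{\max}_{a,b}$; TPC, Theorems 2 and 3). *Let*

$$b^*:=\min\Big\{b,\ \frac{a}{f^2+a}\Big\},$$

*with $0/0$ read as $0$. Then*

$$t^{\max}_{a,b}=\sqrt{df-m}\;\frac{f\sqrt{1-b^*}+\sqrt{ab^*}}{\sqrt{1-a}}.$$

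*If $b^*<1$, this value is attained by an admissible $\mathbf Z$ with $(R_Y^2,R_D^2)=(a,b^*)$.*

The idea of the proof is as follows. After $\mathbf X$ is removed, the fitted vector of (2) is $fd+g$, where $g$ is orthogonal to $d$ and has squared length $R_Y^2$. The numerator of $t$ in (3) is the component of this vector along $u$. The angle $\theta$ between $u$ and $d$ satisfies $\sin^2\theta=R_D^2$. The best covariates make $g$ as long as allowed, and then turn $u$ from $d$ toward $fd+g$ until it either arrives or reaches the largest permitted angle.

**Remark 1.** For $b>0$, the inequality $b<a/(f^2+a)$ is equivalent to $f^2<a(1-b)/b$, which is how TPC separate their two cases. The value $b^*=1$ occurs only when $f=0$, $a>0$ and $b=1$. The formula is then a limit, since $R_D^2=1$ leaves $\hat\lambda$ undefined.

**Remark 2.** TPC maximize over pairs $(R_Y^2,R_D^2)$ instead of over covariates. With the favorable sign of the bias, their objective is

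$$\sqrt{df-m}\;G(R_Y^2,R_D^2),\qquad\text{where}\quad G(a,b):=\frac{f\sqrt{1-b}+\sqrt{ab}}{\sqrt{1-a}}.$$

Our proof derives this same function, maximizes it, and realizes each of its values on $[0,1)^2$ by explicit covariates. Theorem 1 therefore holds under either definition. At the population level, Zhang and Ding (2022, Theorem 1) showed that the two sensitivity parameters can be prescribed freely.

**Remark 3.** When $u$ is allowed to align with the fitted vector, the bound becomes

$$t^2\le(df-m)\,\frac{f^2+R_Y^2}{1-R_Y^2}.$$

The right side is $(m+1)F$, where $F$ is the statistic for the joint hypothesis $\lambda=\lambda_0$, $\gamma=0$. The interior solution of TPC is thus the equality case of the inequality $t^2\le(m+1)F$ of Scheffé (1953).

**Remark 4.** Deleting columns of $\mathbf Z$ cannot increase either partial $R^2$. Taking $a$ and $b$ to be the strengths of a whole pool of candidate controls, Theorem 1 with $m=1$ therefore bounds $|t|$ for every nonempty subset of the pool. This is the specification search bound of TPC (Corollary 1).

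### 3.2 On the weakest covariates that reach significance

Fix a critical value $t^*>0$ for regression (2), and put $c:=t^*/\sqrt{df-m}$.

**Definition 2** (Robustness values for insignificance; TPC). With $a$ ranging over $[0,1)$, let

$$\mathrm{XRVI}^{b}:=\min\{a:t^{\max}_{a,b}\ge t^*\},\qquad \mathrm{RVI}:=\min\{a:t^{\max}_{a,a}\ge t^*\}.$$

**Theorem 2** (Closed forms for the robustness values; TPC, Theorems 4–7). *If $c\le f$, all these values are zero. If $c>f$, put*

$$a_1:=\frac{c^2-f^2}{1+c^2},\qquad q:=\frac{c^2-f^2}{c^2(1+f^2)},\qquad\delta:=c-f.$$

*(i) If $b\ge q$, and in particular if $b=1$, then $\mathrm{XRVI}^b=a_1$.*

*(ii) If $b<q$ and $(f,b)\ne(0,0)$, then*

$$\mathrm{XRVI}^b=\left(\frac{c\sqrt{c^2+b-f^2(1-b)}-f\sqrt{b(1-b)}}{c^2+b}\right)^2.$$

*In particular, $\mathrm{XRVI}^0=1-f^2/c^2$ when $f>0$. If $f=b=0$, no value of $a$ reaches the threshold.*

*(iii) If $cf\ge1$, then $\mathrm{RVI}=a_1$. Otherwise $\mathrm{RVI}=\tfrac12\big(\sqrt{\delta^4+4\delta^2}-\delta^2\big)$.*

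**Remark 5.** TPC express case (ii) as one of the two roots of a quadratic, to be selected by substitution into the defining equation. The formula above gives the valid root directly.

## 4. Empirical Example

TPC illustrate their results with the vote-by-mail study of Amlani and Collitt (2022), for which they report $t_r=0.118$ and $df=4307$. With $m=1$ and a 5% test, we have $f\approx0.00180$ and $c\approx0.0299$. Theorem 2 reproduces their values $\mathrm{XRVI}^1\approx0.089\%$, $\mathrm{RVI}\approx2.77\%$ and $\mathrm{XRVI}^0\approx99.6\%$.

The angles explain why these numbers are so far apart. In the first case, $u$ turns by about $86.5^\circ$ and aligns with the fitted vector, so a very short $g$ suffices. In the second, the fitted vector is about $89.4^\circ$ from $d$, but $u$ may turn only about $9.6^\circ$. In the third, $u$ cannot turn at all, and the whole gain must come from shrinking $\|\hat\epsilon\|$.

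## 5. Discussion

The proof is short because the estimate and its standard error share the factor $1/\|D^{\perp\mathbf X\mathbf Z}\|$. Cancelling it at the outset leaves only the direction $u$. The upper bound then never refers to the coefficients or the individual columns of $\mathbf Z$, so there is no bias formula to derive and no reduction to a single covariate to make. The boundary and interior solutions are the two possible values of the smaller of two angles.

Like the theorem itself, the argument is specific to classical standard errors. Robust standard errors depend on the individual entries of $\hat\epsilon$ as well as its length, and (3) does not apply to them.

## Appendix: Deferred proofs

**Proof of Theorem 1.**

*The bound.* Let $\mathbf Z$ be admissible with $R_Y^2\le a$, and let $\theta$ be the angle between $d$ and $u$. Since $D^{\perp\mathbf X\mathbf Z}$ is a nonzero orthogonal projection of $D^{\perp\mathbf X}$, the ratio of their lengths is $\cos\theta$. Hence $0\le\theta<\pi/2$ and $\sin^2\theta=R_D^2$.

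Put $g:=\hat\epsilon_r-\hat\epsilon$. As a difference of fitted values, $g$ lies in the span of $(\mathbf X,D,\mathbf Z)$ and is orthogonal to $\hat\epsilon$. Thus $g$ is the projection of $\hat\epsilon_r$ on that span, and $\|g\|^2=1-\|\hat\epsilon\|^2=R_Y^2$.

Both residuals are orthogonal to $d$, and hence so is $g$. The component of $u$ orthogonal to $d$ has length $\sin\theta$, so Cauchy–Schwarz gives $|\langle g,u\rangle|\le\sqrt a\,\sin\theta$. Because $u$ is orthogonal to $\mathbf X$ and $\hat\epsilon$, equations (3) and (4) yield

$$\frac{|t|}{\sqrt{df-m}}=\frac{|\langle fd+g,\,u\rangle|}{\sqrt{1-R_Y^2}}\le\frac{f\cos\theta+\sqrt a\,\sin\theta}{\sqrt{1-a}}.\tag{5}$$

*The best angle.* Write $(f,\sqrt a)=\rho(\cos\phi,\sin\phi)$ with $\rho\ge0$ and $0\le\phi\le\pi/2$, taking $\phi=0$ if $\rho=0$. The last numerator in (5) is $\rho\cos(\theta-\phi)$. Over $0\le\theta\le\arcsin\sqrt b$, it is largest at the point nearest to $\phi$, namely $\theta^*=\min\{\arcsin\sqrt b,\phi\}$. Since $\sin^2\theta^*=b^*$, the stated value is an upper bound.

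*Attainment.* Fix any $\theta\in[0,\pi/2)$. The orthogonal complement of $(\mathbf X,D,Y)$ has dimension $df-1\ge m$. Choose orthonormal vectors $k_1,\dots,k_m$ in it, and set

$$w:=\sqrt a\,\hat\epsilon_r+\sqrt{1-a}\,k_1,\qquad\mathbf Z:=\big(w\cos\theta-d\sin\theta,\ k_2,\dots,k_m\big).$$

The vectors $d,w,k_2,\dots,k_m$ are orthonormal and orthogonal to $\mathbf X$. Together with $\mathbf X$, they span the same space as $(\mathbf X,D,\mathbf Z)$. Projecting $\hat\epsilon_r$ on this space gives $g=\sqrt a\,w$, so $R_Y^2=a<1$ and $\mathbf Z$ is admissible. Moreover,

$$d^{\perp\mathbf X\mathbf Z}=d+\sin\theta\,(w\cos\theta-d\sin\theta)=\cos\theta\,(d\cos\theta+w\sin\theta).$$

Thus $u=d\cos\theta+w\sin\theta$, $R_D^2=\sin^2\theta$, and (5) is an equality. Take $\theta=\theta^*$ if $b^*<1$, and let $\theta\uparrow\pi/2$ if $b^*=1$. $\square$

**Proof of Theorem 2.** Put $T(a,b):=t^{\max}_{a,b}/\sqrt{df-m}$ and $h(a):=a/(f^2+a)$. The function $h$ is nondecreasing, and Theorem 1 reads

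$$T(a,b)=\begin{cases}G(a,b),&b\le h(a),\\[2pt] \sqrt{(f^2+a)/(1-a)},&b\ge h(a).\end{cases}\tag{6}$$

Its proof also shows that $G(a,b)\le T(a,b)\le T(a,1)$. Since $T(0,b)=f$, the case $c\le f$ is immediate.

Let $c>f$. By (6), $T(a,1)\ge c$ exactly when $a\ge a_1$. Hence no $a<a_1$ reaches the threshold, whatever the value of $b$. Substitution gives $h(a_1)=q$.

(i) If $b\ge q$, then $T(a_1,b)=c$ by (6).

(ii) Let $b<q$. For $a\ge a_1$ we have $T(a,b)=G(a,b)$, and for $a<a_1$ both are below $c$. So $T(a,b)\ge c$ exactly when $G(a,b)\ge c$. If $f=b=0$, then $G(\cdot,b)=0$ and the threshold is never reached. Otherwise $G(\cdot,b)$ increases strictly and continuously from $f\sqrt{1-b}<c$ to infinity, and $\mathrm{XRVI}^b$ is the unique solution $a$ of $G(a,b)=c$.

To find it, put

$$P:=c\sqrt{1-a}-\sqrt{ab},\qquad Q:=\sqrt{b(1-a)}+c\sqrt a.$$

Then $P^2+Q^2=c^2+b$ and $cQ-\sqrt b\,P=(c^2+b)\sqrt a$. The equation $G(a,b)=c$ says that $P=f\sqrt{1-b}$. As $Q\ge0$, the first identity gives $Q=\sqrt{c^2+b-f^2(1-b)}$, and the second gives the stated formula.

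(iii) If $cf\ge1$, then $a_1\ge q$, so $T(a_1,a_1)=c$. If $cf<1$, then $f<1$. For $a\le1-f^2$ we have $a\le h(a)$, and so

$$T(a,a)=G(a,a)=f+\frac a{\sqrt{1-a}}.$$

On this range the right side increases strictly and continuously from $f$ to $1/f>c$, or to infinity if $f=0$. Hence $\mathrm{RVI}$ is the solution of $a=\delta\sqrt{1-a}$, which is the positive root of $a^2+\delta^2a-\delta^2=0$. $\square$
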